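# On the Capacity of the Dispersive Wiener Phase Noise Channel: Full Pre-Log with Two Noisy Lasers and Two Polarizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the linear waveform model of a coherent optical link. A band-limited signal in two polarizations is multiplied by the Wiener phase noise of the transmit laser, passes through chromatic dispersion, is multiplied by the Wiener phase noise of the receive laser, and is observed in white Gaussian noise. Dispersion does not commute with phase noise. This causes the distortion known as equalization-enhanced phase noise, whose power grows in proportion to the signal power $P$. We prove that this distortion costs no degrees of freedom. For every fixed nonzero dispersion, positive transmit linewidth and receive linewidth, the capacity is $(2+o(1))\log P$ per Nyquist interval, as it is without phase noise. An integrate-and-dump receiver with $\sqrt P$ samples per interval suffices, and $P^\alpha$ samples give a pre-log of at least $\min\{4\alpha,2\}$. The model has quadratic dispersion at all frequencies and no optical filter between the lasers. The proof regards the signal as a finite-memory filter acting on the dispersed field of the transmit laser. It eliminates that field exactly by comparing the two polarizations, and uses the roughness of the field to show that the remaining equations determine the data.

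## I. Introduction

A coherent link contains two oscillators. When nothing lies between them, their phases add and a single Wiener process models both. This is the setting of most information-theoretic work on phase noise. In an optical link, a dispersive fiber lies between the oscillators. A receiver that inverts the dispersion then turns the phase noise of its own laser into a distortion of both amplitude and phase [5]. This equalization-enhanced phase noise (EEPN) is proportional to the signal power, so it imposes a ceiling on the signal-to-distortion ratio.

Barletta and Rini [1] ask whether the degrees of freedom that phase noise appears to remove are lost in the physical system, or only through the choice of model and waveform. They also ask how the samples of an oversampling receiver should be combined. We consider these questions for two lasers separated by dispersion. Here the envelope is no longer immune to phase noise, and it is not evident that capacity is even unbounded in $P$. We show that, with two polarizations, the pre-log is that of the additive white Gaussian noise (AWGN) channel.

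### Literature Review

Three lines of work are relevant.

- For a *single oscillator*, the symbol-rate model has pre-log $1/2$ [2]. With rectangular pulses and oversampling, pre-log $3/4$ is achievable [3], [4]. It is optimal in the oversampled model of [1].

- For *two oscillators with dispersion*, EEPN was identified in [5]. Recent models and compensation algorithms are given in [6]–[8]. Pilot tones at two frequencies see differently delayed copies of the transmit phase, which has been used to separate the two lasers; see [8] and its references. Jäger and Kramer [7] name transmitter phase noise with dual pilots as a direction for further work. To our knowledge, the capacity pre-log of the waveform channel has not been determined.

- Among *related techniques*, we borrow the dual pilots just mentioned, the band-edge carrier of the Kramers–Kronig receiver [9], and the cross-relation method of blind channel identification [10]. Our count of small singular values follows the density-of-states method for random operators [11]. Lemma 2(b) is a form of the local smoothing effect of dispersion [12].

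### Contributions

- **Capacity pre-log:** We prove that the dual-polarization channel has pre-log 2 for all fixed linewidths and dispersion, provided the dispersion and the transmit linewidth are nonzero. No small-noise or Gaussian approximation of the phase noise is made.

- **Oversampling:** Our lower bound holds for the integrate-and-dump receiver, including the fading caused by integration. It reaches the full pre-log at the oversampling exponent $\alpha=1/2$.

- **Sample processing:** We exhibit a relation between the two polarizations that holds exactly for every realization of the transmit laser. We show that it remains stable when the receive phase is unknown.

### Organization

Sec. II defines the channel and Sec. III collects known results. The upper and lower bounds are in Secs. IV and V. Sec. VI gives the degrees of freedom and discusses the limits of the result. Sec. VII concludes the paper.

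### Notation

We write $j=\sqrt{-1}$ and $[m:n]=\{m,\dots,n\}$. The norm of the Hölder space $C^\gamma$ is the supremum plus the Hölder seminorm. The Sobolev space $\mathcal H^s$ on $\mathbb R$ has Fourier weight $(1+\omega^2)^s$. For a fixed $\gamma\in(0,1/2)$ and an interval $I$, we write
$$\|F\|_I=\|1_IF\|_{\mathcal H^{-\gamma}}\le \|F\|_{L^2(I)}.$$
Complex spaces are regarded as real spaces where convenient. The letter $C$ denotes constants that never depend on the power or the block length.

## II. System Model

### A. The Continuous-Time Dispersive Channel

The output in polarization $p\in\{1,2\}$ is
$$Y_p(t)=e^{j\Theta_2(t)}\,H\big(e^{j\Theta_1}S_p\big)(t)+W_p(t),\qquad t\in\mathbb R. \tag{1}$$
The phases $\Theta_1,\Theta_2$ are two-sided Wiener processes with variances $\sigma_1^2,\sigma_2^2$ per unit time and uniform initial values. Both polarizations share them, and neither terminal knows their realizations. The $W_p$ are circular white Gaussian processes with spectral density 2. The four processes are independent of each other and of the input.

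The dispersion $H$ is the all-pass filter with frequency response $e^{-jb\omega^2/2}$ and impulse response
$$\mathsf h(t)=(2\pi jb)^{-1/2}e^{jt^2/(2b)}.$$
It is unitary on $L^2$ and acts on tempered distributions.

Throughout, $b\ne0$, $\sigma_1>0$ and $\sigma_2\ge0$ are fixed and known. By conjugating (1), we may take $b>0$.

### B. Signals and Receiver

The input is band-limited to $[-\pi,\pi]$:
$$S_p(t)=\sum_{m=1}^M X_{p,m}\frac{\sin\pi(t-m)}{\pi(t-m)},\qquad \frac1M\sum_{p,m}\mathsf E|X_{p,m}|^2\le P. \tag{2}$$
The receiver with oversampling factor $L$ observes the integrals of $Y_1,Y_2$ over the intervals $[i/L,(i+1)/L)$, $i\in\mathbb Z$. The value $L=\infty$ denotes observation of the whole waveform.

### C. Capacity and Degrees of Freedom

As in [1], capacity is defined through mutual information:
$$\mathcal C(P,L)=\liminf_{M\to\infty}\frac1M\sup I(X_1^M;\text{receiver output}),$$
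where the supremum is over inputs satisfying (2). For $\alpha>0$, the degrees of freedom are
$$D(\alpha)=\liminf_{P\to\infty}\frac{\mathcal C(P,\lfloor P^\alpha\rfloor)}{\log P}.$$

## III. Known Results

### A. The Oversampled Wiener Phase Noise Channel

The closest results concern one polarization, rectangular pulses and no dispersion. At fixed linewidth, the pre-log of the discrete-time oversampled model is at most $3/4$ for every $\alpha$, with equality at $\alpha=1/2$ [1]. For the integrate-and-dump receiver with fading included, $3/4$ is achievable for $1/2\le\alpha<1$ [4]. The schemes behind these results rely on the received envelope being the transmitted one, which fails in (1).

### B. Analytic Tools

We use Itô calculus, the Burkholder–Davis–Gundy inequality, Kolmogorov's continuity criterion and the Cameron–Martin theorem [13]. We also use the following facts.

**(F1)** [14] Let $0<\gamma<\gamma_1<1/2$. Multiplication by the indicator of an interval is bounded on $\mathcal H^{\pm\gamma}$. For a bounded interval $I$,
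$$\|fF\|_I\le C\|f\|_{C^{\gamma_1}(I)}\|F\|_I.$$
Also, $\|F\|_I^2$ is equivalent to $\sum_m(1+|m|)^{-2\gamma}|\hat F_m|^2$, where the $\hat F_m$ are the Fourier coefficients on $I$. The constants depend only on $\gamma$, $\gamma_1$ and the length of $I$.

**(F2)** [15, Ch. 4] The range of Brownian motion in dimension at least two almost surely has zero two-dimensional Hausdorff measure.

**(F3)** [16] Let $r_1\ge r_2$. The singular values of an $r_1\times r_2$ standard Gaussian matrix lie in $[\sqrt{r_1}-\sqrt{r_2}-s,\ \sqrt{r_1}+\sqrt{r_2}+s]$ with probability at least $1-2e^{-s^2/2}$.

## IV. Capacity Upper Bound

**Theorem 1. Capacity Upper Bound.** *For every $L\le\infty$, $\mathcal C(P,L)\le2\log(1+P/4)$.*

*Proof:* Give the receiver the waveform and both phase processes. The map from $X_1^M\in\mathbb C^{2M}$ to the noiseless output is then a known isometry. The channel becomes $2M$ uses of an AWGN channel with noise variance 2 and average power $P/2$. ∎

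## V. Capacity Lower Bound

The main result is that this bound has the correct pre-log.

**Theorem 2. Capacity Lower Bound.** *Let $b\neq0$, $\sigma_1>0$, $\sigma_2\ge0$ and $\alpha>0$ be fixed. Then $D(\alpha)\ge\min\{4\alpha,2\}$.*

### A. Preliminaries

Dispersion converts a frequency shift into a delay. A band-limited signal therefore acts on the dispersed laser field as a filter with finite memory.

For a finite complex measure $\mu$ on $[0,B']$, let $a(t)=\int e^{j\nu t}\mu(d\nu)$. For continuous $F$, define
$$[a]F(t)=\int e^{j\nu t-jb\nu^2/2}F(t-b\nu)\,\mu(d\nu).$$

**Lemma 1. The Signal as a Filter.**

*(a) If $f$ is bounded and $Hf$ is continuous, then $H(af)=[a]Hf$. Moreover, $[a][a']=[aa']$.*

*(b) Let $e(t)=e^{j(t-t_0)^2/(2b)}$. The map $F\mapsto\bar e\,[a](eF)$ is convolution with a measure on $[0,bB']$. Its frequency response is $a(t_0-b\omega)$.*

*(c) If $J$ is a bounded interval and $I=J+[-bB',0]$, then $\|[a]F\|_J\le C\|a\|_\infty\|F\|_I$. The constant does not depend on $a$ or on the position of $J$.*

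*Proof:* Expanding $(\omega+\nu)^2$ proves (a) for single tones, and integration in $\nu$ gives the general case. Substitution gives
$$\bar e\,[a](eF)(t)=\int e^{j\nu t_0}F(t-b\nu)\,\mu(d\nu),$$
which is (b). For (c), take $t_0\in J$, replace $F$ by $1_IF$, and use (b) and (F1). ∎

Fix $B\in(0,2\pi)$. Define the laser field and its dispersed version by
$$u(t)=e^{j\Theta_1(t)-jBt/2},\qquad U=Hu.$$
Both processes are stationary. For distinct shifts $t_1,\dots,t_r$, let $\mathbf U(t)=(U(t+t_1),\dots,U(t+t_r))\in\mathbb C^r$.

**Lemma 2. The Dispersed Laser Field.**

*(a) Let $f$ be deterministic, with $\|f\|_\infty+\|f'\|_\infty\le1$. Then $H(uf)$ is almost surely a continuous function. For $\gamma_1<1/2$, every moment of its $C^{\gamma_1}$ norm on an interval of given length is bounded, uniformly in $f$ and in the position of the interval.*

*(b) Almost surely, for every $w\in L^2$ with spectrum in $[0,2B]$, the function $H(uw)$ is continuous and locally in $\mathcal H^{1/2}$.*

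*(c) Almost surely, the following holds for every continuous vector function $\mathbf V$ locally in $\mathcal H^{1/2}$ and every real $C^1$ function $F$. If $F(\mathbf U(t),\mathbf V(t))=0$ on an open interval, then $\nabla_{\mathbf U}F(\mathbf U(t),\mathbf V(t))=0$ on that interval.*

*(d) Let $F$ be a $C^1$ map from an open subset of $\mathbb R\times\mathbb C^r$ to $\mathbb R^2$. Suppose its derivative in the second argument is everywhere surjective. Almost surely, there is no $t$ with $F(t,\mathbf U(t))=0$.*

The proof is in App. A. The lemma rests on the fact that, at small scales, the components of $\mathbf U$ behave as independent planar Brownian motions. A finite-energy signal, in contrast, becomes smoother after dispersion.

### B. The Transmission Scheme

Fix $\eta\in(0,1/20)$. Set
$$\gamma=\tfrac12-\eta,\qquad B=2\pi(1-\eta),\qquad \tau=bB,$$
and choose $\gamma<\gamma_1<\gamma_2<1/2$. Choose an integer $k>1/\eta$ so large that, with $T=(k+1)\tau$, some integer $Q$ satisfies
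$$(1-2\eta)T\le Q<(1-\eta)T.$$

- *Pilots.* Let $\nu_0=B$. Choose distinct $\nu_1,\dots,\nu_k\in(0,B)$ and $c_*>0$ such that
$$\max_{i\in[1:k]}\big|e^{2\pi jm\nu_i/B}-1\big|\ge c_*|m|^{-\eta}\quad\text{for all integers } m\ne0. \tag{3}$$
Such a choice exists. For each $m$, the fraction of frequency vectors violating (3) is at most $c_*^k|m|^{-k\eta}$, and $k\eta>1$. Put $\tau_i=b\nu_i$, so that $\tau_0=\tau$. Let $\mathbf c=(c_0,\dots,c_k)$ be independent and uniform on the unit circle.

- *Data.* Since $2\pi Q/T<B$, there is a Schwartz pulse $g$ with spectrum in $[0,B]$ whose shifts by multiples of $T/Q$ are orthonormal. Let $n=\lfloor M/T\rfloor-2$ and
$$s_p(t)=\sum_{m=Q}^{(n+1)Q-1}\xi_{p,m}\,g(t-mT/Q).$$
The $N=4Qn$ real coordinates of $\xi$ are independent and uniform on $[-1,1]$. The functions $s_p$ and $s_p'$ are bounded by a constant.

- *Resolution.* The receiver merges its samples into cells of length $h$. Take $h=1/L$ if $\alpha\le1/2$, and $h=\lceil L/\sqrt P\rceil/L$ otherwise. For large $P$, we then have $h\ge P^{-1/2}$ and $h\asymp P^{-\min\{\alpha,1/2\}}$. Set
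$$\rho=h^{2\gamma},\qquad\delta=\rho^{5\eta}.$$

For a small constant $\varepsilon\in(0,1)$ chosen later, define
$$a_1=1+\delta s_1,\qquad a_2=c_0e^{jBt}+\varepsilon\sum_{i=1}^kc_ie^{j\nu_it}+\delta s_2. \tag{4}$$
Thus each polarization carries one strong tone, at opposite edges of the band, and the second also carries $k$ weak tones. The intended input is
$$S_p^\infty=\sqrt{\kappa_0P}\,e^{-jBt/2}a_p,$$
with a constant $\kappa_0$ that makes its total instantaneous power at most $P$. Its noiseless output is $\sqrt{\kappa_0P}\,e^{j\Theta_2}Z_p$, where
$$Z_p=H(ua_p)=[a_p]U.$$

Divide time into windows. For $\ell\in\mathbb Z$, put
$$J_\ell=[\ell T,(\ell+1)T],\qquad I_\ell=J_\ell+[-\tau,0],\qquad J^0_\ell=[\ell T,\ell T+\tau].$$

**Lemma 3. Sampling and Truncation.** *There is an input satisfying (2), determined by $(\xi,\mathbf c)$, with the following property. Let $\hat Y_p$ be the piecewise-constant function given by the cell averages of $Y_p/\sqrt{\kappa_0P}$. For fixed large $P$, as $n\to\infty$,*
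$$\sum_{p}\sum_{\ell=1}^n\mathsf E\|\hat Y_p-e^{j\Theta_2}Z_p\|_{I_\ell}^2\le C\rho^2n+o(n).$$

The proof is in App. B.

### C. Eliminating the Two Lasers

Lemma 1(a) gives the exact cross-relation
$$[a_2]Z_1-[a_1]Z_2=0, \tag{5}$$
whatever the transmit laser does. Suppose instead that the receiver tests (5) with wrong data $\xi'$, giving signals $a'_p$, and with a receive phase that is wrong by $\phi$. It obtains the residual
$$R=[a_2'](e^{j\phi}Z_1)-[a_1'](e^{j\phi}Z_2). \tag{6}$$
For $\phi=0$, the residual equals
$$V=H(uw),\qquad w=a_2'a_1-a_1'a_2. \tag{7}$$
We must show that no choice of $\phi$ can cancel $V$.

Define the received tones
$$A_i(t)=[c_ie^{j\nu_i\cdot}]U(t)=c_ie^{j\nu_it-jb\nu_i^2/2}U(t-\tau_i),\qquad i\in[0:k].$$
To leading order, the effect of $\phi$ at the times $t,t+\tau,\dots,t+k\tau$ lies in the range of the real-linear map $\mathbf N(t):\mathbb R^{2k+1}\to\mathbb C^{k+1}$ given by
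$$\big(\mathbf N(t)y\big)_l=jA_0(t+l\tau)\,y_{0,l}+j\sum_{i=1}^kA_i(t+l\tau)\,y_i,\qquad l\in[0:k].$$
The target space has real dimension $2k+2$, so at least one equation is left over.

Let $\boldsymbol\Pi(t)$ be the orthogonal projection onto the complement of this range. For a function $V$, put
$$\vec V(t)=(V(t+l\tau))_{l\in[0:k]},\qquad \mathcal P_\ell V=\boldsymbol\Pi\vec V\ \text{ on }J^0_\ell.$$
We measure $\mathcal P_\ell V$ in the norm $\|\cdot\|_{J_\ell^0}$. Then $\|\mathcal P_\ell V\|\le\|V\|_{L^2(J_\ell)}$.

For a square-summable array $x=(x_{p,m})_{p\in\{1,2\},\,m\in\mathbb Z}$, define
$$w_x(t)=\sum_m\big(x_{2,m}-c_0e^{jBt}x_{1,m}\big)g(t-mT/Q),\qquad \mathcal Tx=\big(\mathcal P_\ell H(uw_x)\big)_{\ell\in\mathbb Z}.$$
The two parts of $w_x$ occupy the bands $[0,B]$ and $[B,2B]$, so $\|w_x\|_2=\|x\|$. Hence $\mathcal T$ is a real-linear contraction. Its law is invariant under a shift by one window, and it does not depend on $\varepsilon$ or $P$.

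**Lemma 4. Non-Degeneracy.** *Almost surely, $\mathbf N(t)$ is injective for every $t$, and $\mathcal T$ is injective.*

*Proof:* Condition on $\mathbf c$. Apply Lemma 2 with the shifts $l\tau-\tau_i$, for $l,i\in[0:k]$. They are distinct because the $\tau_i$ are distinct points of $(0,\tau]$.

- *Injectivity of $\mathbf N$.* By Lemma 2(d), $U$ has no zeros, so neither has $A_0$. Therefore $\mathbf N(t)$ is injective if the real $(k+1)\times k$ matrix
$$E_{l,i}(t)=\Im(\bar A_0A_i)(t+l\tau)$$
has rank $k$. The entry $E_{l,i}$ is the only one that depends on $U(t+l\tau-\tau_i)$, and its gradient in that variable is nonzero. So the map from $\mathbf U$ to $E$ is a submersion wherever the samples of $A_0$ are nonzero. The matrices of rank $r<k$ form a manifold of codimension $(k+1-r)(k-r)\ge2$. Cover these manifolds by countably many zero sets of local submersions into $\mathbb R^2$. Lemma 2(d) then shows that $E(t)$ never meets them.

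- *Injectivity of $\mathcal T$.* Suppose $\mathcal Tx=0$ and let $V=H(uw_x)$. By Lemma 2(b), $V$ is continuous and locally in $\mathcal H^{1/2}$. For $t\in J^0_\ell$, we have $\vec V(t)=\mathbf N(t)y(t)$ for some $y(t)$. Thus
$$\Re(\bar A_0V)(t+l\tau)+\sum_{i=1}^kE_{l,i}(t)y_i(t)=0,\qquad l\in[0:k]. \tag{8}$$
Near any given time, $k$ of these rows determine $y_1,\dots,y_k$. They do so as smooth functions of $t$ and of the samples of $U$ and $V$ in those rows. Substitute these functions into the remaining row $l_0$.

  The gradient of the resulting identity with respect to $U(t+l_0\tau-\tau_i)$ has modulus $|A_0(t+l_0\tau)||y_i(t)|$. By Lemma 2(c), $y_i=0$ for all $i\ge1$. Now (8) says that $\Re(\bar A_0V)=0$ on $J_\ell$. A second application of Lemma 2(c) gives $V=0$ there.

  This holds for every $\ell$. Since $H$ is unitary and $|u|=1$, we obtain $w_x=0$, and so $x=0$. ∎

For $\Gamma\ge1$, call window $\ell$ *good* if three conditions hold:

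1. The $C^{\gamma_1}(I_\ell)$ norms of $U$, of all $A_i$ and of both $H(us_p)$ are at most $\Gamma$.
2. The $C^{\gamma_2}(I_\ell)$ norm of $\Theta_2-\Theta_2(\ell T)$ is at most $\Gamma$.
3. The least singular value of $\mathbf N(t)$ is at least $1/\Gamma$ on $J_\ell^0$.

These conditions do not involve $\varepsilon$ or $P$. By Lemma 2(a), Lemma 4 and stationarity, the probability that a window is not good has a bound $p_\Gamma$, uniform in $\ell$ and $n$, that tends to zero as $\Gamma\to\infty$.

**Lemma 5. Stability in a Good Window.** *Fix $\Gamma$. There are constants $C_1$ and $\varepsilon_1$ for which the following holds whenever $\varepsilon\le\varepsilon_1$ and $P\ge P_0(\varepsilon)$. Let window $\ell$ be good and let $\xi'\in[-1,1]^N$. Let $\phi$ be real, with zero mean on $J_\ell^0$ and $\|\phi\|_{C^{\gamma_1}(I_\ell)}\le2\varepsilon$. Then $R$ and $V$ in (6) and (7) satisfy*
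$$\|\mathcal P_\ell V\|\le C_1\big(\varepsilon\|V\|_{L^2(J_\ell)}+\|R\|_{J_\ell}+\rho\big).$$

The proof is in App. C. The weak tones are needed here. With the strong tones alone, every $\tau$-periodic $\phi$ would be invisible.

Let $\mathcal T_G$ be the restriction of $\mathcal T$ to the $N$ data coordinates, keeping only the good windows in $[1:n]$.

**Lemma 6. Few Small Singular Values.** *There are $\kappa>0$ and $\Gamma$, independent of $\varepsilon$ and $P$, with the following property. For all large $n$, the expected number of singular values of $\mathcal T_G$ below $\kappa$ is at most $\eta^2N$.*

*Proof:* Let $\mathcal T_n$ be the restriction of $\mathcal T$ to the data coordinates, with all windows kept. Put $z=4\kappa^2$. The number of singular values of $\mathcal T_n$ not exceeding $2\kappa$ is at most
$$2\operatorname{tr}\,z(\mathcal T_n^*\mathcal T_n+z)^{-1}.$$
By the Schur complement formula, this inverse is dominated by the compression of $(\mathcal T^*\mathcal T+z)^{-1}$ to the data coordinates. By stationarity, the expected count is therefore at most
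$$2n\sum_{m}\mathsf E\big\langle e_m,z(\mathcal T^*\mathcal T+z)^{-1}e_m\big\rangle,$$
where the $e_m$ are the $4Q$ unit vectors of one window. Since $\mathcal T$ is injective, each term tends to zero with $z$, by the spectral theorem and dominated convergence. Fix $\kappa$ so that the bound is at most $\eta^2N/2$.

Next, let $\bar e_l$ be the expectation of $\sum_m\|H(uw_{e_m})\|^2_{L^2(J_l)}$, with $m$ ranging over the coordinates of window $0$. The random sum is at most $4Q$, and $\sum_l\bar e_l=4Q$. The windows omitted from $\mathcal T_G$ are either not good or outside $[1:n]$. In the Hilbert–Schmidt norm, this gives
$$\mathsf E\|\mathcal T_n-\mathcal T_G\|_{HS}^2\le n\sum_l\min\{4Qp_\Gamma,\bar e_l\}+\sum_l\min\{|l|,n\}\,\bar e_l.$$
The second sum is $o(n)$. For large $\Gamma$ and $n$, the right side is thus at most $\kappa^2\eta^2N/2$.

The difference $\mathcal T_n-\mathcal T_G$ has at most $\|\mathcal T_n-\mathcal T_G\|^2_{HS}/\kappa^2$ singular values above $\kappa$. The min–max principle now completes the proof. ∎

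### D. Main Result

*Proof of Theorem 2:* Fix $\kappa$ and $\Gamma$ as in Lemma 6. We next choose $\varepsilon$, then take $P$ large, and finally let $n\to\infty$. Write $\mathbf Y$ for the cell averages in $[0,M]$.

- *Side information.* We give the receiver two kinds of side information and subtract their cost.

  First, the ball of radius $\Gamma$ in $C^{\gamma_2}$ is compact in $C^{\gamma_1}$. Partition it into finitely many sets of $C^{\gamma_1}$-diameter at most $\varepsilon$. The label of a window states whether it is good and, if so, which set contains $\Theta_2-\Theta_2(\ell T)$. The $n$ labels, denoted $\mathsf L$, have entropy at most $C_\varepsilon n$.

  Second, let $\mathbf G$ be an independent $N_1\times N$ matrix with i.i.d. $\mathcal N(0,1/N)$ entries, where $N_1=\lceil4\eta N\rceil$. Reveal $\mathsf M=\mathbf G\xi+\rho\mathbf n$, where $\mathbf n$ is an independent standard Gaussian vector. Each coordinate of $\mathbf G\xi$ has variance at most one, so
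$$I(\xi;\mathsf M\mid\mathbf Y,\mathbf c,\mathbf G)\le\tfrac{N_1}2\log(1+\rho^{-2}).$$
With $\mathsf O=(\mathbf Y,\mathsf L,\mathsf M,\mathbf c,\mathbf G)$, the chain rule gives
$$I(X_1^M;\mathbf Y)\ge I(\xi;\mathbf Y\mid\mathbf c,\mathbf G)\ge I(\xi;\mathsf O)-C_\varepsilon n-\tfrac{N_1}2\log(1+\rho^{-2}). \tag{9}$$

- *Two explanations of one observation.* Draw a copy of all the random variables that is conditionally independent given $\mathsf O$, and mark it with primes. The copy has the same law as the original. Put
$$x=\xi'-\xi,\qquad \Delta_p=e^{j\Theta_2}Z_p-e^{j\Theta_2'}Z_p'.$$
Both versions share $\hat Y$. By Lemma 3 and Markov's inequality, with probability at least $1-\eta$ for large $n$,
$$\sum_{p}\sum_{\ell=1}^n\|\Delta_p\|_{I_\ell}^2\le C\rho^2n. \tag{10}$$

  Both versions also share their labels. In a good window, let $\phi$ be $\Theta_2-\Theta_2'$ minus its mean on $J_\ell^0$. Then $\|\phi\|_{C^{\gamma_1}(I_\ell)}\le2\varepsilon$. Up to a constant phase common to both polarizations,
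$$e^{j\phi}Z_p=Z_p'+e^{-j\Theta_2'}\Delta_p.$$
The primed variables satisfy (5). Lemma 1(c) and (F1) therefore give
$$\|R\|_{J_\ell}\le C\sum_p\|\Delta_p\|_{I_\ell}. \tag{11}$$

- *Distance between the data vectors.* From (4) and (7),
$$w=(a_2'-a_2)a_1-(a_1'-a_1)a_2.$$
Once $\delta\le\varepsilon$, this gives $\|w-\delta w_x\|_2\le C\varepsilon\delta\|x\|$. Sum the squares of the bound in Lemma 5 over the good windows. Using (10), (11) and $\|V\|_2=\|w\|_2$, we get
$$\|\mathcal T_Gx\|\le C\varepsilon\|x\|+C(\rho/\delta)\sqrt N. \tag{12}$$

  Let $\mathcal E$ be the span of the right singular vectors of $\mathcal T_G$ with singular value below $\kappa$. It is independent of $\mathbf G$. By Lemma 6, $\dim\mathcal E\le\eta N$ with probability at least $1-\eta$. In that case, by (F3), with probability tending to one,
$$\|\mathbf G\|\le3,\qquad \|\mathbf Gv\|\ge\tfrac12\sqrt\eta\,\|v\|\quad\text{for all }v\in\mathcal E.$$
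Splitting $x$ along $\mathcal E$ and its orthogonal complement gives
$$\|x\|\le C\big(\|\mathcal T_Gx\|+\|\mathbf Gx\|\big). \tag{13}$$

  The two versions share $\mathsf M$, so $\|\mathbf Gx\|=\rho\|\mathbf n-\mathbf n'\|\le C\rho\sqrt N$ with probability tending to one. The constants in (12) and (13) do not depend on $\varepsilon$. Fix $\varepsilon$ small enough to absorb the term $C\varepsilon\|x\|$. For large $n$, we conclude that
$$\Pr\big[\|\xi-\xi'\|\le C(\rho/\delta)\sqrt N\big]\ge1-3\eta. \tag{14}$$

- *Achievable rate.* If $\xi$ and $\xi'$ were independent, the event in (14) would have probability at most $(C\rho/\delta)^N$, by the volume of a Euclidean ball. Data processing for relative entropy gives
$$I(\xi;\mathsf O)\ge I(\xi;\xi')\ge(1-3\eta)N\log\frac{\delta}{C\rho}-\log2.$$
Insert this in (9). Since $N/M\to4Q/T\ge4(1-2\eta)$ and $\delta=\rho^{5\eta}$,
$$\mathcal C(P,\lfloor P^\alpha\rfloor)\ge4(1-2\eta)\big[(1-3\eta)(1-5\eta)-4\eta\big]\log\frac1\rho-C.$$
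Finally,
$$\log(1/\rho)=(1-2\eta)\min\{\alpha,1/2\}\log P+O(1).$$
Dividing by $\log P$, letting $P\to\infty$ and then letting $\eta\to0$ proves the theorem. ∎

In outline, the cross-relation removes the transmit laser exactly. The tones reduce the effect of the receive laser to a subspace that leaves one real equation free. The roughness of $U$ ensures that this equation sees every finite-energy change of the data. The few directions that it sees poorly are supplied as side information, at a vanishing cost in pre-log.

## VI. Degrees of Freedom

Theorems 1 and 2 give the following characterization.

**Corollary 1. Capacity Pre-Log.** *Let $b\ne0$, $\sigma_1>0$ and $\sigma_2\ge0$ be fixed. For every $\alpha\ge1/2$,*
$$\lim_{P\to\infty}\frac{\mathcal C(P,\lfloor P^\alpha\rfloor)}{\log P}=\lim_{P\to\infty}\frac{\mathcal C(P,\infty)}{\log P}=2.$$
*For $0<\alpha<1/2$, we have $4\alpha\le D(\alpha)\le2$.*

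### Discussion

**Remark 1.** For the model (1), the ceiling associated with EEPN is not a limit of the channel. The distortion is proportional to the signal, but it is generated by only two real processes, while the receiver observes four. The proof uses this redundancy.

**Remark 2.** The result extends to any even number of modes that share the two lasers and the dispersion. Using the scheme independently on each pair gives a pre-log equal to the number of modes for $\alpha\ge1/2$. The proof of Theorem 1 supplies the matching upper bound.

**Remark 3.** The theorem determines the pre-log only. The constants come from compactness arguments and are not explicit, so we obtain no useful gap at finite power. The receiver also needs a bandwidth of order $\sqrt P$. It uses the tails of the laser line, and the argument does not cover a fixed optical filter between the lasers. Fiber nonlinearity is not part of the model.

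**Remark 4.** The proof needs two polarizations. With one, there is no cross-relation, and we do not determine the pre-log. We also do not know whether the bound $4\alpha$ is tight for $\alpha<1/2$.

## VII. Conclusion

We have determined the capacity pre-log of the band-limited dual-polarization channel in which chromatic dispersion separates two lasers with Wiener phase noise. For fixed nonzero dispersion and transmit linewidth, and any fixed receive linewidth, it equals the AWGN pre-log. An oversampling factor of $\sqrt P$ attains it. The single-polarization channel, the second-order term of the capacity and the least sufficient oversampling factor remain open.

## Appendix A. Proof of Lemma 2

Let $\lambda=\sigma_1^2/2+jB/2$. Itô's formula gives $du=-\lambda u\,dt+ju\,d\Theta_1$, and hence
$$u(t)=j\int_{-\infty}^te^{-\lambda(t-s)}u(s)\,d\Theta_1(s).$$
Since $|u|=1$, the Burkholder–Davis–Gundy and Young inequalities give, for deterministic $G\in L^2$ and $2\le q<\infty$,
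$$\Big\|\int Gu\,d\Theta_1\Big\|_{L^q(\Pr)}+\Big\|\int Gu\,dt\Big\|_{L^q(\Pr)}\le C_q\|G\|_2. \tag{15}$$
The bound on the second term also holds with $u^2$ in place of $u$, since $u^2$ is a process of the same form.

**Part (a).** For a test function $\psi$, we have $\int\psi\,H(uf)=\int(H\psi)uf$. Apply (15) to this expression and to the corresponding one for
$$d(uf)=u(f'-\lambda f)\,dt+juf\,d\Theta_1.$$
Write $\psi=\psi_0-\psi_1'$ with $\|\psi_0\|_2^2+\|\psi_1\|_2^2=\|\psi\|^2_{\mathcal H^{-1}}$. We obtain
$$\Big\|\int\psi\,H(uf)\Big\|_{L^q(\Pr)}\le C_q\|\psi\|_{\mathcal H^{-1}}. \tag{16}$$
Point masses belong to $\mathcal H^{-1}$, and those at $t$ and $t'$ are at distance at most $|t-t'|^{1/2}$. Kolmogorov's criterion proves (a).

**Part (b).** Continuity follows from $H(uw)=[w]U$. Fix a bounded interval $J$. Take $e$ from Lemma 1(b), and a smooth compactly supported $\chi$ equal to one on $J+[-2\tau,0]$. Let $\Phi$ be the Fourier transform of $\chi\bar eU$.

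By (16), $\mathsf E|\Phi(\omega)|^4\le C(1+|\omega|)^{-4}$. Hence $\int(1+|\omega|)^2|\Phi|^4d\omega$ is almost surely finite.

On $J$, the function $\bar e\,[w]U$ agrees with the inverse Fourier transform of $w(t_0-b\omega)\Phi(\omega)$. A band-limited $L^2$ function is bounded, so $w\in L^4$. By the Cauchy–Schwarz inequality,
$$\int(1+|\omega|)\,|w(t_0-b\omega)\Phi(\omega)|^2d\omega<\infty.$$
The exceptional event does not depend on $w$, which proves (b).

**Small-scale limit.** Parts (c) and (d) use the following claim. For distinct times $t_1,\dots,t_r$, the processes
$$s\mapsto\epsilon^{-1/2}\big(U(t_i+\epsilon s)-U(t_i)\big),\qquad s\in[0,1], \tag{17}$$
converge in law as $\epsilon\to0$. The limits are independent planar Brownian motions, with variance $\sigma_1^2/2$ per unit time in each coordinate.

Tightness and uniform moment bounds follow from (16). To identify the limit, note that
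$$U(t')-U(t)=j\int(H1_{[t,t']})\,u\,d\Theta_1-\lambda\int_t^{t'}U.$$
The last term is negligible in (17). A real linear combination of values of (17) thus reduces to $\Re\, j\int(H\psi_\epsilon)u\,d\Theta_1$. Here $\psi_\epsilon$ is a step function with $\|\psi_\epsilon\|_1=O(\sqrt\epsilon)$, and $\|\psi_\epsilon\|_2$ is constant for small $\epsilon$. The total quadratic variation of this martingale is
$$\frac{\sigma_1^2}2\Big(\|\psi_\epsilon\|_2^2-\Re\int(H\psi_\epsilon)^2u^2\,dt\Big).$$
The kernel $\mathsf h$ is bounded, so $\|H\psi_\epsilon\|_\infty=O(\sqrt\epsilon)$. By (15) for $u^2$, the last integral tends to zero in mean square. The quadratic variation is therefore bounded and converges to $\sigma_1^2\|\psi_\epsilon\|_2^2/2$. The martingale central limit theorem proves the claim.

**Part (c).** Regard $\mathbf U$ as a vector in $\mathbb R^{2r}$, and write $\partial_\epsilon$ for the increment over a step $\epsilon$. For every bounded interval $J$,
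$$\frac1\epsilon\int_J(\partial_\epsilon\mathbf U)(\partial_\epsilon\mathbf U)^{\mathsf T}dt\longrightarrow\frac{\sigma_1^2}2|J|\,\mathrm{Id}\quad\text{in mean square}. \tag{18}$$
To see this, expand the mean-square error as an integral over $(t,t')\in J^2$. For almost every pair, the $2r$ times $t+t_i$ and $t'+t_i$ are distinct. The integrand then tends to zero by the claim, and dominated convergence applies.

Along a deterministic subsequence, (18) holds almost surely for all rational intervals. It therefore also holds with continuous weights in the integral.

Work on this event, and suppose $F(\mathbf U,\mathbf V)=0$ on an open interval. On each compact subinterval, uniformly,
$$\nabla_{\mathbf U}F\cdot\partial_\epsilon\mathbf U=o(|\partial_\epsilon\mathbf U|)+O(|\partial_\epsilon\mathbf V|).$$
Since $\mathbf V$ is locally in $\mathcal H^{1/2}$, Plancherel's theorem gives $\int|\partial_\epsilon\mathbf V|^2=o(\epsilon)$. Square the display, integrate and divide by $\epsilon$. By (18), $\int|\nabla_{\mathbf U}F|^2dt=0$, which proves (c).

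**Part (d).** We first show that the graph of $\mathbf U$ has zero two-dimensional Hausdorff measure.

Let $\operatorname{cont}(\cdot)$ be the two-dimensional Hausdorff content, that is, the infimum of $\sum(\text{diameter})^2$ over covers. It is subadditive, at most the squared diameter, and upper semicontinuous on compact sets.

Center the graph over $[0,\epsilon]$ and dilate it by $\epsilon^{-1/2}$. By the claim, it converges in law to a Brownian range, whose content is zero by (F2). Upper semicontinuity and the moment bounds show that the undilated graph has expected content $o(\epsilon)$. By stationarity and subadditivity, the graph over any bounded interval almost surely has zero content. It therefore has zero Hausdorff measure.

Now fix real $g_1,g_2\in C_c^\infty$. For $\vartheta\in\mathbb R^2$, let
$$u^\vartheta=u\,e^{j(\vartheta_1g_1+\vartheta_2g_2)}.$$
Its dispersed vector is $\mathbf U(t)+\mathbf K(t,\vartheta)$, where
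$$K_i(t,\vartheta)=\int\mathsf h(t+t_i-s)\big(u^\vartheta(s)-u(s)\big)\,ds.$$
The integration is over a fixed compact set, so $\mathbf K$ is smooth in $(t,\vartheta)$. Put $\Psi(t,z,\vartheta)=F(t,z+\mathbf K(t,\vartheta))$.

Let $\mathcal A_g$ be the set of paths $u$ for which some $t$ has $\Psi(t,\mathbf U(t),0)=0$ with $\partial_\vartheta\Psi$ invertible at that point. Then $u^\vartheta\in\mathcal A_g$ exactly when the same holds at $\vartheta$ in place of $0$.

By the implicit function theorem, the zeros of $\Psi$ with invertible $\partial_\vartheta\Psi$ lie on countably many Lipschitz graphs $\vartheta=\Xi(t,z)$. The set of $\vartheta$ with $u^\vartheta\in\mathcal A_g$ is thus covered by countably many Lipschitz images of subsets of the graph of $\mathbf U$. It almost surely has zero area.

By Fubini's theorem, $\Pr[u^\vartheta\in\mathcal A_g]=0$ for some $\vartheta$. The laws of $u^\vartheta$ and $u$ are equivalent by the Cameron–Martin theorem. Hence $\Pr[u\in\mathcal A_g]=0$.

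Finally, for every $t$, the real-linear map
$$g\mapsto\big(jH(ug)(t+t_i)\big)_{i\in[1:r]}$$
is onto $\mathbb C^r$. Otherwise there would be a nonzero $\zeta\in\mathbb C^r$ with
$$\Re\Big(ju(s)\sum_i\zeta_i\,\mathsf h(t+t_i-s)\Big)=0\quad\text{for all }s.$$
The sum is smooth. It is not identically zero, because it is a chirp times a combination of distinct exponentials. The phase of $u$ would then be smooth on an interval, which is almost surely false.

Consequently, any zero of $F(t,\mathbf U(t))$ puts $u$ in $\mathcal A_g$ for some pair $(g_1,g_2)$ from a fixed countable dense family. The union of these events has probability zero. ∎

## Appendix B. Proof of Lemma 3

**Truncation.** Take a Schwartz function $\chi$ whose Fourier transform has values in $[0,1]$, equals one on $[-B/2,B/2]$ and is supported in $(-\pi,\pi)$. Let
$$f_p=\chi*(1_{[0,M]}S_p^\infty),\qquad X_{p,m}=f_p(m),\quad m\in[1:M].$$
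By the sampling theorem,
$$\sum_{p,m}|X_{p,m}|^2\le\sum_p\|f_p\|_2^2\le MP,$$
so (2) holds. The samples of $f_p$ outside $[1:M]$ decay rapidly. Hence $\|S_p-f_p\|_2$ is bounded in $M$, and so is its effect on the output.

The remaining difference is $r_p=S_p^\infty-f_p=\chi*(1_{[0,M]^c}S_p^\infty)$. Since $H\chi$ is a Schwartz function, $Hr_p$ is bounded. It also tends to zero uniformly at points of $[0,M]$ far from both ends.

Let $\Lambda$ be the Lorentzian spectral density of $e^{j\Theta_1}$, normalized to unit mass. The spectral representation of this process and the frequency-shift identity of Lemma 1 give, conditionally on the input,
$$\mathsf E|H(e^{j\Theta_1}r_p)(t)|^2=\int\Lambda(\nu)\,|Hr_p(t-b\nu)|^2d\nu.$$
The integral of this expression over $[0,M]$ is $o(M)$. Cell averaging is an $L^2$ contraction, so truncation contributes $o(n)$ to the sum in the lemma.

**Averaging.** Let $\mathsf A$ be the cell-averaging operator, let $f=e^{j\Theta_2}Z_p$ and let $I=I_\ell$. For $G\in\mathcal H^\gamma$, put $G_1=1_IG$. Then
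$$\Big|\int(f-\mathsf Af)G_1\Big|=\Big|\int(f-\mathsf Af)(G_1-\mathsf AG_1)\Big|\le Ch^{\gamma_1+\gamma}\|f\|_{C^{\gamma_1}}\|G\|_{\mathcal H^\gamma},$$
where the Hölder norm is taken on $I$ enlarged by one cell. By duality and Lemma 2(a),
$$\mathsf E\|f-\mathsf Af\|_I^2\le Ch^{4\gamma}=C\rho^2.$$

**Additive noise.** Let $\psi_m$ be the orthonormal Fourier basis of $L^2(I)$. We have $\|\mathsf A\psi_m\|_2\le1$ and $\sum_m\|\mathsf A\psi_m\|_2^2\le C/h$. By (F1),
$$\mathsf E\|\mathsf AW_p\|_I^2\le C\sum_m(1+|m|)^{-2\gamma}\|\mathsf A\psi_m\|_2^2\le Ch^{2\gamma-1}.$$
After division by $\kappa_0P\ge\kappa_0h^{-2}$, this is at most $Ch^{2\gamma+1}\le C\rho^2$. Adding the three contributions proves the lemma. ∎

## Appendix C. Proof of Lemma 5

Drop the index $\ell$. Constants may depend on $\Gamma$ and on the fixed design, but not on $\varepsilon$. We use (F1) throughout to multiply by Hölder functions and to cut intervals into pieces. The notation $O(\cdot)$ refers to the norms $\|\cdot\|_J$ and $\|\cdot\|_{J^0}$.

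**Removing the data terms.** By (6) and (7),
$$R-V=[a_2']\big((e^{j\phi}-1)Z_1\big)-[a_1']\big((e^{j\phi}-1)Z_2\big).$$
The function $e^{j\phi}-1$ is $\phi$ times a function of bounded $C^{\gamma_1}$ norm. By Lemma 1(c) and the first condition for a good window, deleting the data from $a'_p$ and from $Z_p$ changes the right side by $O(\delta\|\phi\|_I)$.

With $\varepsilon_0=1$ and $\varepsilon_i=\varepsilon$ for $i\ge1$, what remains is exactly
$$\sum_{i=0}^k\varepsilon_iA_i(t)\big(e^{j\phi(t-\tau_i)}-e^{j\phi(t)}\big).$$
Put $\phi_i(t)=\phi(t-\tau_i)-\phi(t)$ on $J$. The difference of exponentials equals $j\phi_i(1+r_i)$, with $\|r_i\|_{C^{\gamma_1}}\le C\varepsilon$.

**Reduction to one period.** For $t,t-\tau\in J$,
$$\phi_i(t-\tau)-\phi_i(t)=\phi_0(t-\tau_i)-\phi_0(t).$$
Thus $\phi_i$ differs by $O(\|\phi_0\|_J)$ from the periodic extension of its restriction to $J^0$.

For $t\in J^0$, define
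$$y_{0,l}(t)=\phi_0(t+l\tau),\qquad y_i(t)=\varepsilon\phi_i(t),$$
and write $\|y\|$ for the norm of this vector in $\|\cdot\|_{J^0}$. The preceding steps give
$$\vec R=\vec V+\mathbf Ny+O(\varepsilon\|y\|)+O(\delta\|\phi\|_I). \tag{19}$$

**Recovering $\phi$ from its differences.** Let $\varphi$ be the $\tau$-periodic extension of the restriction of $\phi$ to $J^0$. Telescoping gives $\|\phi-\varphi\|_I\le C\|y\|$. Consequently,
$$\|\varphi(\cdot-\tau_i)-\varphi\|_{J^0}\le C\varepsilon^{-1}\|y\|,\qquad i\in[1:k].$$
The function $\varphi$ has zero mean. Control its Fourier coefficients with $0<|m|\le\rho^{-4}$ by (3), and the others by its bounded $L^2$ norm. This gives
$$\|\phi\|_I\le C\varepsilon^{-1}\rho^{-4\eta}\|y\|+C\rho^{4\gamma}.$$
Since $\delta=\rho^{5\eta}$ and $4\gamma>1$, for $P\ge P_0(\varepsilon)$ we have
$$\delta\|\phi\|_I\le\varepsilon\|y\|+C\rho.$$
Hence (19) becomes
$$\vec R=\vec V+\mathbf Ny+O(\varepsilon\|y\|+\rho). \tag{20}$$

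**Conclusion.** In a good window, both $\boldsymbol\Pi$ and the left inverse $(\mathbf N^{\mathsf T}\mathbf N)^{-1}\mathbf N^{\mathsf T}$ have bounded $C^{\gamma_1}$ norm. Apply the left inverse to (20). For $\varepsilon$ below a constant, the error term in $y$ can be absorbed, and
$$\|y\|\le C\big(\|V\|_{L^2(J)}+\|R\|_J+\rho\big).$$
Now apply $\boldsymbol\Pi$ to (20). Since $\boldsymbol\Pi\mathbf N=0$,
$$\|\mathcal PV\|\le C\big(\|R\|_J+\varepsilon\|y\|+\rho\big).$$
The last two inequalities prove the lemma. ∎
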